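# Global Convergence of Preconditioned First-Order Methods for Spike Deconvolution without Spectral Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike deconvolution by non-linear least squares is a non-convex problem, and existing guarantees for multiple snapshots require a starting point close to the ground truth. This paper determines when that requirement can be dropped for uncorrelated sources on the line. Gradient descent converges from every starting point with distinct entries, for every source configuration, if and only if the inverse Gram matrices of the point spread function (PSF) have a checkerboard sign pattern. The Gaussian PSF has this property. The convergence bound holds for a large class of preconditioners, is stable under noise, and depends on neither the separation nor the dynamic range of the sources. Only an upper bound on their number is needed. With finitely many Fourier samples, a fixed linear transformation of the data extends the guarantee to every PSF without spectral zeros. Finally, every PSF admits spurious local minimizers if the sources may be correlated, or if the dimension is at least two.

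## I. Introduction

In spike deconvolution, one observes a few point sources through a known point spread function (PSF) and seeks their positions and amplitudes. Least squares is the natural estimator, since it maximizes the likelihood under white Gaussian noise. Its loss is non-convex in the positions.

The usual remedy has two stages. A subspace method such as ESPRIT [1] gives a first estimate, and a local method refines it. The analysis then requires sources far enough apart, and similar enough in power, for the first estimate to land in a basin around the ground truth. This leaves open whether the loss has any other basin, and how the answer depends on the PSF.

### A. Contributions, Prior Art, and Organization of the Paper

We answer this question for multiple snapshots of uncorrelated sources, in terms of a sign condition on the PSF that we call *alternation*.

- Under alternation, every local minimizer is accurate to the noise level (Theorem 1). Preconditioned gradient descent (PGD) reaches that level from every starting point with distinct entries, uniformly over source configurations (Theorem 2).
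- Alternation is also necessary (Theorem 3). It holds for the Gaussian PSF and fails for every band-limited PSF.
- With finitely many samples, alternation can be enforced by transforming the data (Theorem 4).
- No PSF has these properties for arbitrary correlated sources or in higher dimensions (Theorems 5 and 6).

Our starting point is the work of Gabet, Kalra, Ferreira Da Costa, and Lee [2], who combine ESPRIT with PGD under a separation condition and at high SNR. Earlier local analyses include [3], [4]. The closest later result is due to Kalra, Ferreira Da Costa, and Lee [5], who study the same reduced loss as we do. For a dynamic range $\kappa$, they assume a separation proportional to $\kappa^2$ and obtain a basin of convexity of radius $O(\kappa^{-2})$. These results have explicit constants and allow correlated amplitudes, but they describe the loss only near the ground truth. Gradient-MUSIC [6] optimizes a different objective and starts from a grid search.

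Total positivity [7] has long been used for a single real snapshot. In that case, the correlation of the residual with the PSF has $r$ double zeros at a nondegenerate stationary point, and counting zeros forces it to vanish; see [8] for this type of argument. Related tools are used for convex recovery in [9] and for the landscape of the weighted maximum mean discrepancy in [10]. With several snapshots, the residual is vector-valued and its zeros need not be double, so the count fails.

We instead move two adjacent spikes apart. This idea is modelled on the classical proof that a measure has mass between any two zeros of its orthogonal polynomials [11, §3.41]. Similar perturbations appear in minimax problems for sums of translates [12]. The new ingredients are an exact identity for this motion, equation (11), and a potential function that turns it into a global convergence bound.

Section II states the convergence results and Section III characterizes the PSFs to which they apply. Section IV gives the two obstructions, and Section V concludes. The proofs are in the appendices.

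### B. Notation and Definitions

The adjoint of $\mathbf A$ is $\mathbf A^{\mathsf H}$, and $\|\cdot\|$ is the Euclidean or operator norm. For an orthogonal projector $\mathbf P$, we set $\mathbf P^\perp=\mathbf I-\mathbf P$. We write $z_\pm=\max(\pm z,0)$.

Tuples of points are also viewed as multisets. The multiset $\sigma$ has $|\sigma|$ elements, $\sigma+t$ is obtained by adding the point $t$, and $p_\sigma(x)=\prod_i(x-\sigma_i)$. The divided difference of a function $\varphi$ at the points of $\sigma$ is $\varphi[\sigma]$.

### C. Problem Formulation

The PSF $g$ is real and nonzero. A source at $t$ produces the atom
$$\varphi(t)=\big(\widehat g(f)e^{-2i\pi ft}\big)_{f\in\Omega}.$$
We observe $L$ snapshots of $r^\star$ distinct sources,
$$\mathbf Y=[\varphi(\tau_1^\star),\dots,\varphi(\tau^\star_{r^\star})]\,\mathbf A^\star+\mathbf Z,$$
and fit $r\ge r^\star$ spikes in a compact interval $I$. The sources lie in a compact interval $J$ contained in the interior of $I$. We consider two models.

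- *Sampled model*, as in [2]. Here $\Omega=\frac1T\{-n,\dots,n\}$, $N=2n+1\ge r+2$, $|I|<T$, and $\widehat g$ does not vanish on $\Omega$.
- *Full-band model.* Here $\Omega=\mathbb R$, the atoms lie in $L_2(\mathbb R)$, and $\int|\widehat g(f)|^2e^{a|f|}df<\infty$ for some $a>0$.

In both models, $\varphi$ is analytic and $\langle\varphi(s),\varphi(t)\rangle=K(s-t)$ is real. Moreover, any $r+2$ atoms at points of $I$ are linearly independent, where a repeated point contributes successive derivatives. In the full-band model this holds for any number of atoms. Section II uses only analyticity, real inner products, and this independence.

Let $\mathbf P_\tau$ project onto the span of $\varphi(\tau_1),\dots,\varphi(\tau_r)$, and let $\widehat{\mathbf R}=\mathbf Y\mathbf Y^{\mathsf H}/L$. Eliminating the amplitudes [13] gives the loss
$$\mathcal L(\tau)=\frac1L\min_{\mathbf A}\big\|[\varphi(\tau_1),\dots,\varphi(\tau_r)]\mathbf A-\mathbf Y\big\|_F^2=\operatorname{tr}\big(\mathbf P_\tau^\perp\widehat{\mathbf R}\big).$$
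Only the last expression is used below, and $\widehat{\mathbf R}$ may be any Hermitian operator of finite rank.

Let $w_k>0$ be the source powers, scaled so that $\sum_kw_k=1$. We measure noise and source correlation together by the *mismatch*
$$\varepsilon=\min_{c\in\mathbb R}\Big\|\widehat{\mathbf R}-\sum_kw_k\varphi(\tau_k^\star)\varphi(\tau_k^\star)^{\mathsf H}-c\,\mathbf I\Big\|.$$
Our results are deterministic in $\varepsilon$. For example, consider the sampled model with independent centered Gaussian amplitudes of variances $w_k$ and independent white Gaussian noise. For $L\ge N+u$, one has $\varepsilon\lesssim\|\mathbb E\widehat{\mathbf R}\|\sqrt{(N+u)/L}$ with probability at least $1-2e^{-u}$ [14, §4.7]. Thus $\varepsilon\to0$ as $L\to\infty$, at any SNR.

The error of an estimate is the source power that it leaves unexplained:
$$F(\tau)=\sum_kw_kS_\tau(\tau_k^\star),\qquad S_\tau(x)=\|\mathbf P_\tau^\perp\varphi(x)\|^2 .$$
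Since $\operatorname{tr}\mathbf P_\tau=r$,
$$\mathcal L(\tau)=F(\tau)-\operatorname{tr}(\mathbf P_\tau\mathbf E)+\text{const},\qquad\|\mathbf E\|=\varepsilon. \tag{1}$$

### D. Colliding spikes and critical metrics

For a multiset $\sigma$, let $\mathbf P_\sigma$ project onto the span of $\varphi[\sigma_1],\varphi[\sigma_1,\sigma_2],\dots,\varphi[\sigma]$. This agrees with the previous definition at distinct points, and it is analytic and symmetric in $\sigma$. Hence $\mathcal L$ and $F$ extend analytically to colliding spikes. Define
$$u_\sigma(t)=\mathbf P_\sigma^\perp\varphi[\sigma+t],\qquad e_\sigma(t)=\frac{u_\sigma(t)}{\|u_\sigma(t)\|},\qquad\rho_\sigma(s,t)=\langle e_\sigma(s),e_\sigma(t)\rangle .$$
Linear independence gives $u_\sigma(t)\neq0$ for $|\sigma|\le r+1$. Newton's interpolation formula and the definition of $\mathbf P_{\sigma+t}$ give
$$\mathbf P_\sigma^\perp\varphi(x)=p_\sigma(x)u_\sigma(x),\qquad \mathbf P_{\sigma+t}=\mathbf P_\sigma+e_\sigma(t)e_\sigma(t)^{\mathsf H}. \tag{2}$$
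In particular, $F(\tau)$ is comparable on $I^r$ to $\sum_kw_k\prod_j(\tau_k^\star-\tau_j)^2$. It vanishes exactly when every source is an entry of $\tau$.

**Definition.** The atoms are *$m$-alternating on $I$* if $\rho_\sigma(s,t)>0$ for all $s,t\in I$ and all multisets $\sigma$ in $I$ with $|\sigma|\le m$.

To interpret this, fit a single source at $x$ with spikes at fixed positions $\tau$. By (2), the amplitude given to $\tau_j$ is a positive multiple of $\rho_{\tau\setminus\tau_j}(\tau_j,x)$ times the $j$-th Lagrange polynomial at $x$. Under alternation, the fitted amplitudes therefore alternate in sign as one moves away from the source.

## II. Global Convergence of Preconditioned Gradient Descent

The first result concerns the loss on the whole search domain.

**Theorem 1 (Global landscape).** *Suppose that the atoms are $(r+1)$-alternating on $I$. There is a constant $C$, depending only on $\varphi$, $I$ and $r$, such that*
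$$F(\tau)\le C\varepsilon$$
*at every local minimizer of $\mathcal L$ on $I^r$, and at every stationary point of $\mathcal L$ in $I^r$ with distinct entries.*

Stationary points with colliding entries can have a large error. The next theorem shows that descent cannot remain near them.

A preconditioner is a map $\mathbf M$ from $I^r$ to the real symmetric $r\times r$ matrices. We call it *admissible* with constant $\Lambda$ if:

1. $\Lambda^{-1}\mathbf I\preceq\mathbf M\preceq\Lambda\mathbf I$, and $\mathbf M$ is $\Lambda$-Lipschitz;
2. $\mathbf M(\Pi\tau)=\Pi\,\mathbf M(\tau)\,\Pi^\top$ for every permutation matrix $\Pi$;
3. $M_{ij}(\tau)=0$ whenever $i\ne j$ and $\tau_j\notin J$.

The identity is admissible. So is the following damped version of the Gauss–Newton preconditioner of [2], with the amplitudes eliminated:
$$\mathbf M=(\mathbf X\boldsymbol\Gamma\mathbf X+\lambda\mathbf I)^{-1},\qquad\Gamma_{ij}=\tfrac1L\operatorname{Re}\big\langle\mathbf P_\tau^\perp(\partial_i\mathbf P_\tau)\mathbf Y,\ \mathbf P_\tau^\perp(\partial_j\mathbf P_\tau)\mathbf Y\big\rangle .$$
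Here $\lambda>0$, and $\mathbf X=\operatorname{diag}(\chi(\tau_j))$ for a Lipschitz cutoff $\chi$ supported in $J$. The constant $\Lambda$ depends on the data only through an upper bound on $\|\widehat{\mathbf R}\|$.

> **Algorithm 1: PGD from an arbitrary starting point**
>
> **Input:** a step size $\eta$, and $\tau^0\in I^r$ with distinct entries.
>
> For $k=0,1,\dots$, compute $\tau'=\tau^k-\eta\,\mathbf M(\tau^k)\nabla\mathcal L(\tau^k)$.
> If $\tau'\in I^r$, set $\tau^{k+1}=\tau'$. Otherwise reject the step and set $\tau^{k+1}=\tau^k$.

Let $\Delta_0$ be the smallest distance between two entries of $\tau^0$, with $\Delta_0=|I|$ if $r=1$.

**Theorem 2 (Global convergence of PGD).** *Suppose that the atoms are $(r+1)$-alternating on $I$ and that $\mathbf M$ is admissible. There are $\eta_0,C>0$, depending only on $\varphi$, $I$, $J$, $r$ and $\Lambda$, with the following property. For every $\tau^0\in I^r$ with distinct entries, every $\eta\in(0,\eta_0]$, and every $k\ge1$,*
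$$F(\tau^k)\le C\left(\frac1{(\eta k)^{1/3}}+\frac{\log(|I|/\Delta_0)}{\eta k}+\varepsilon\right). \tag{3}$$

The constants do not depend on the positions, the powers, or the number $r^\star\le r$ of the sources. The starting point may be chosen without looking at the data, for instance equispaced.

For $r\ge2$, the order of the term $\varepsilon$ is optimal. Indeed, a source with power proportional to $\varepsilon$ can be cancelled by $\mathbf E$ wherever it lies.

When the number of sources is known, the iterates find the least-squares estimator itself.

**Corollary 1.** *In Theorem 2, let $r^\star=r$. There are $\varepsilon_0,C'>0$, which also depend on the sources, such that the following holds for $\varepsilon\le\varepsilon_0$. Up to permutation, $\mathcal L$ has a unique global minimizer $\widehat\tau$ on $I^r$, and $\|\widehat\tau-\tau^\star\|\le C'\varepsilon$. From every starting point with distinct entries, Algorithm 1 converges to $\widehat\tau$, eventually at a linear rate.*

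## III. Characterization of the PSFs with Global Convergence

Alternation is necessary as well as sufficient, and it can be read from the autocorrelation $K$ of the PSF.

**Theorem 3 (Characterization).** *In the full-band model, the following statements are equivalent.*

(a) *For all $m$ and all $t_1<\dots<t_m$, the matrix $\mathbf K=[K(t_i-t_j)]$ satisfies $(-1)^{i+j}[\mathbf K^{-1}]_{ij}\ge0$ for all $i,j$.*

(b) *The atoms are $m$-alternating on $\mathbb R$ for every $m$.*

(c) *For every $r$ and every choice of at most $r$ sources and their powers, each local minimizer of $F$ on $\mathbb R^r$ is global.*

(d) *For every such choice and every starting point with distinct entries, gradient descent on $F$ with any sufficiently small constant step drives $F$ to zero.*

*If (a) fails for a matrix of size $m$, then (c) and (d) fail with $r=r^\star=m-1$.*

An integrable function $g$ is a *Pólya frequency function* if $\det[g(s_i-t_j)]\ge0$ for all increasing tuples $s$ and $t$. This class is closed under reflection and convolution [7], so $K$ belongs to it whenever $g$ does. Cramer's rule then gives (a). Hence **gradient descent converges globally for the Gaussian PSF, at any width and any separation**. The same holds for $\operatorname{sech}$, $\operatorname{sech}^2$, and a Gaussian convolved with a one-sided exponential.

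In the other direction, (a) for $m\le3$ gives
$$0\le K(0)K(a+b)\le K(a)K(b)\qquad(a,b>0).$$
Since $K(a)<K(0)$, this forces $K$ to decay exponentially, and hence $|\widehat g|^2$ to be analytic. The Lorentzian PSF and all band-limited PSFs therefore have spurious local minimizers with at most two sources.

Theorems 1 and 2 also apply to the sampled Gaussian PSF, for given $I$ and $r$, once $T$ and $N/T$ are large enough. Indeed, the sampled kernel divided by $T$ is a Riemann sum for the full-band kernel. It converges with all derivatives, uniformly on compact sets, so the strict inequalities $\rho_\sigma>0$ persist on $I$.

Any other PSF can be handled by weighting the least-squares problem.

**Theorem 4 (Arbitrary PSF).** *In the sampled model, there is an explicit invertible matrix $\mathbf W$, independent of the data, such that the atoms $\mathbf W\varphi$ have real inner products and are $(r+1)$-alternating on $I$. Theorems 1 and 2 and Corollary 1 apply to these atoms and the matrix*
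$$\mathbf W\big(\widehat{\mathbf R}-\lambda_{\min}(\widehat{\mathbf R})\mathbf I\big)\mathbf W^{\mathsf H},$$
*whose mismatch is at most $2\|\mathbf W\|^2\varepsilon$.*

The matrix $\mathbf W$ may be ill-conditioned, in which case more snapshots are needed.

## IV. Correlated Sources and Higher Dimensions

The results above concern nearly uncorrelated sources in one dimension. No choice of PSF removes either restriction.

**Theorem 5 (Correlated sources).** *Let $r=2$. In either model, for every PSF, there are two sources and an invertible $\mathbf A^\star\in\mathbb R^{2\times2}$ such that, with $\mathbf Z=0$, the loss $\mathcal L$ has a local minimizer on $I^2$ that is not global.*

The full-band model extends directly to $\mathbb R^d$, with $F$ defined on tuples of distinct points.

**Theorem 6 (Higher dimensions).** *Let $d\ge2$ and $r=\binom{d+3}{3}$. For every PSF in the full-band model on $\mathbb R^d$, there are $r$ uncorrelated sources for which $F$ has a local minimizer with distinct entries that is not global.*

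In the plane, ten sources suffice, even for the Gaussian PSF. The obstruction is akin to Mairhuber's theorem [15], which rules out Chebyshev systems in several variables.

## V. Conclusion

For uncorrelated sources on the line, a sign condition on the PSF decides whether least-squares spike deconvolution needs an initialization. When the condition holds, PGD converges from any starting point with distinct entries, with a bound that is uniform in the separation and the dynamic range.

Our constants come from compactness and are not tracked. They must grow rapidly with the ratio of the field of view to the PSF width. For one source and $K(t)=e^{-t^2/2}$, for example, $F(\tau)=1-e^{-(\tau-\tau^\star)^2}$ is almost flat far from $\tau^\star$. A spectral initialization can therefore still save many iterations and snapshots. We leave open the sharp dependence on $r$ and the best exponent in (3).

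## Appendix A: Proof of Theorem 1

In this appendix, $c$ and $C$ are positive constants that depend only on $\varphi$, $I$ and $r$. Each occurrence of $\Theta$ denotes a quantity lying between two such constants. By compactness and alternation, $\|u_\sigma(t)\|=\Theta$ and $\rho_\sigma(s,t)=\Theta$ for $|\sigma|\le r+1$.

The recursion $\varphi[\sigma+t]=\varphi[\sigma+a]+(t-a)\varphi[\sigma+a+t]$ gives
$$\mathbf P_{\sigma+a}^\perp u_\sigma(t)=(t-a)\,u_{\sigma+a}(t). \tag{4}$$

**Lemma 1.** *Let $|\sigma|\le r$, and let $a<b$ lie in $I$. Let $\theta$ be the angle between $e_\sigma(a)$ and $e_\sigma(b)$, and put $q_\sigma=\tan(\theta/2)$. Then $q_\sigma=(b-a)\Theta$, and*
$$e_\sigma(b)-e_\sigma(a)=q_\sigma\,\big[e_{\sigma+b}(a)+e_{\sigma+a}(b)\big], \tag{5}$$
$$e_{\sigma+a}(b)-e_{\sigma+b}(a)=q_\sigma\,\big[e_\sigma(a)+e_\sigma(b)\big], \tag{6}$$
$$e_\sigma'(a)=\kappa_\sigma(a)\,e_{\sigma+a}(a),\qquad\kappa_\sigma(a)=\frac{\|u_{\sigma+a}(a)\|}{\|u_\sigma(a)\|}. \tag{7}$$

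*Proof.* By (2) and (4),
$$e_\sigma(b)-\cos\theta\;e_\sigma(a)=\sin\theta\;e_{\sigma+a}(b),\qquad e_\sigma(a)-\cos\theta\;e_\sigma(b)=-\sin\theta\;e_{\sigma+b}(a),$$
and $\sin\theta=(b-a)\|u_{\sigma+a}(b)\|/\|u_\sigma(b)\|$. The difference of these identities is (5), and their sum is (6). Since $\cos\theta>0$, we have $q_\sigma=\sin\theta/(1+\cos\theta)=(b-a)\Theta$. Dividing (5) by $b-a$ and letting $b\to a$ gives (7). ∎

Now order the entries of $\tau$ increasingly. For a smooth symmetric function $h$ and $1\le j<r$, set
$$\delta_j=\tau_{j+1}-\tau_j,\qquad D_jh=\frac{\partial_jh-\partial_{j+1}h}{\delta_j}=\frac{\mathbf d_j^\top\nabla h}{\delta_j}.$$
Here $\mathbf d_j$ has entries $1$ and $-1$ in positions $j$ and $j+1$, and zeros elsewhere. The numerator vanishes when $\delta_j=0$. Hence $D_jh$ extends continuously, with
$$|D_jh|\le C\sup_{I^r}\|\nabla^2h\|,\qquad D_jh=-\tfrac12\mathbf d_j^\top\nabla^2h\,\mathbf d_j\quad\text{if }\delta_j=0 .$$
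The derivatives of $\mathbf P_\tau$ are bounded in trace norm on $I^r$, so (1) gives
$$\|\nabla(\mathcal L-F)\|+\|\nabla^2(\mathcal L-F)\|+|D_j(\mathcal L-F)|\le C\varepsilon. \tag{8}$$

**Lemma 2.** *Let $\tau\in I^r$ be ordered.*

(i) *If all sources are at most $\tau_j$, then $\partial_jF\ge cF$. If all are at least $\tau_j$, then $-\partial_jF\ge cF$.*

(ii) *If $\delta_j>0$, then $D_jF\ge-C\delta_j^2-C\|\nabla F\|$.*

(iii) *If $\delta_j>0$ and $(\tau_j,\tau_{j+1})$ contains no source, then $D_jF\ge cF-C\|\nabla F\|$.*

*Consequently,*
$$F\le C\Big(\|\nabla F\|+\sum_{j<r}(D_jF)_+\Big). \tag{9}$$

*Proof.* Fix $x\in I$ and write $\gamma_\sigma(t)=\langle e_\sigma(t),\varphi(x)\rangle$. By (2),
$$\gamma_\sigma(t)=p_\sigma(x)\|u_\sigma(x)\|\rho_\sigma(t,x)=p_\sigma(x)\Theta,\qquad S_\tau(x)=p_\tau(x)^2\,\Theta .$$

*One spike.* If $\tau=\nu+a$, then $S_\tau(x)=S_\nu(x)-\gamma_\nu(a)^2$. By (7),
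$$-\partial_aS_\tau(x)=2\kappa_\nu(a)\gamma_\nu(a)\gamma_\tau(a)=p_\nu(x)^2(x-a)\,\Theta. \tag{10}$$
Since $|x-a|\ge(x-a)^2/|I|$, averaging over the sources with weights $w_k$ proves (i).

*Two spikes.* Write $\tau=\sigma+a+b$ with $a=\tau_j<b=\tau_{j+1}$. Put $\kappa_a=\kappa_{\sigma+b}(a)$ and $\kappa_b=\kappa_{\sigma+a}(b)$. By (10),
$$\Xi(x):=\frac{\partial_aS_\tau(x)}{\kappa_a}-\frac{\partial_bS_\tau(x)}{\kappa_b}=2\big[\gamma_{\sigma+a}(b)\gamma_\tau(b)-\gamma_{\sigma+b}(a)\gamma_\tau(a)\big].$$
Use the identity $2(X'Y'-XY)=(X'-X)(Y+Y')+(X+X')(Y'-Y)$. Evaluate the first difference by (6) for $\sigma$, and the second by (5) for $\tau$. This yields
$$\begin{aligned}\Xi(x)={}&q_\sigma\big[\gamma_\sigma(a)+\gamma_\sigma(b)\big]\big[\gamma_\tau(a)+\gamma_\tau(b)\big]\\&+q_\tau\big[\gamma_{\sigma+b}(a)+\gamma_{\sigma+a}(b)\big]\big[\gamma_{\tau+b}(a)+\gamma_{\tau+a}(b)\big].\end{aligned} \tag{11}$$
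Substituting the expression for each $\gamma$ gives
$$\Xi(x)=\delta_j\,p_\sigma(x)^2(x-a)(x-b)\Big\{\Theta+\big[(x-a)\Theta+(x-b)\Theta\big]\big[(x-a)\Theta+(x-b)\Theta\big]\Big\}.$$
If $x\notin(a,b)$, the two square brackets have the same sign, and therefore $\Xi(x)\ge c\,\delta_jS_\tau(x)$. If $x\in(a,b)$, then $|\Xi(x)|\le C\delta_j^3$.

The smooth positive functions $\kappa_a$ and $\kappa_b$ agree when $a=b$, so $|\kappa_a^{-1}-\kappa_b^{-1}|\le C\delta_j$. It follows that
$$\frac1{\delta_j}\sum_kw_k\,\Xi(\tau_k^\star)=\kappa_a^{-1}D_jF+O(\|\nabla F\|).$$
This proves (ii) and (iii).

*Counting.* Distinct entries of $\tau$ cut the line into $r+1$ open intervals, and there are at most $r$ sources. One of the intervals therefore contains no source. If it is unbounded, (i) gives (9). Otherwise (iii) does. Continuity extends (9) to colliding entries. ∎

*Proof of Theorem 1.* By (8) and (9), it suffices to show that $\nabla\mathcal L=0$ and $D_j\mathcal L\le0$ for all $j$. At a stationary point with distinct entries, $D_j\mathcal L=0$. At an interior local minimizer, $\nabla^2\mathcal L\succeq0$ also gives $D_j\mathcal L\le0$ when $\delta_j=0$.

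It remains to treat local minimizers on the boundary. If $\tau_j=\max I$, then $\partial_j\mathcal L\le0$, so Lemma 2(i) and (8) give $cF\le\partial_jF\le C\varepsilon$. The left endpoint is symmetric. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

Constants may now also depend on $J$ and $\Lambda$. Since $F\le C$, we may assume $\varepsilon\le1$. Then the oscillation of $\mathcal L$ and its first two derivatives are bounded by $C$ on $I^r$. We may also assume that $\tau^0$ is ordered. Write $\xi=\|\nabla\mathcal L\|$, and let $\omega>0$ be the distance from $J$ to the endpoints of $I$.

*Step 1: rejected steps.* Choose $\eta_0$ so that each proposed step is shorter than $\omega/2$. Suppose that coordinate $j$ would leave $I$ on the right. Then $\tau_j$ lies to the right of $J$, so its proposed increment is $-\eta M_{jj}\partial_j\mathcal L$. Thus $\partial_j\mathcal L<0$, and Lemma 2(i) and (8) give $F\le C\varepsilon$. The left side is symmetric.

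After a rejection the iterates are constant, so (3) holds. We may therefore assume that the first $k$ steps are accepted.

*Step 2: descent.* For small $\eta_0$, Taylor's formula gives
$$\mathcal L(\tau^{i+1})\le\mathcal L(\tau^i)-\frac{\eta}{2\Lambda}\,\xi(\tau^i)^2. \tag{12}$$
Summing and applying Hölder's inequality,
$$\frac1k\sum_{i<k}\xi(\tau^i)^{2/3}\le C(\eta k)^{-1/3}. \tag{13}$$

*Step 3: evolution of the gaps.* One step multiplies $\delta_j$ by $1+\eta z_j$, where
$$z_j=\mathbf d_j^\top\mathbf M\nabla\mathcal L/\delta_j .$$
Let $\widetilde\tau$ be obtained from $\tau$ by moving $\tau_{j+1}$ to $\tau_j$. The matrix $\mathbf M(\widetilde\tau)$ commutes with the transposition of $j$ and $j+1$. The $(-1)$-eigenspace of this transposition is spanned by $\mathbf d_j$. Hence $\mathbf M(\widetilde\tau)\mathbf d_j=m_j\mathbf d_j$ for some $m_j\in[\Lambda^{-1},\Lambda]$. Since $\mathbf M$ is Lipschitz,
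$$z_j=m_jD_j\mathcal L+O(\xi)=m_jD_jF+O(\xi+\varepsilon). \tag{14}$$
In particular $|z_j|\le C$. Decrease $\eta_0$ so that $|\eta z_j|\le\frac12$. The entries then remain distinct and ordered.

Lemma 2(ii) and (14) give $(z_j)_-\le C(\delta_j^2+\xi+\varepsilon)$. The definition of $z_j$ gives $|z_j|\le C\xi/\delta_j$. Use the first bound if $\delta_j^3\le\xi$, and the second otherwise. Since $\xi\le C$,
$$(z_j)_-\le C(\xi^{2/3}+\varepsilon).$$
On the other hand, (9) and (14) give
$$\sum_j(z_j)_+\ge cF-C(\xi+\varepsilon).$$

*Step 4: the potential.* Define
$$\Psi(\tau)=\sum_{j<r}\log\frac{|I|}{\delta_j}\ \ge0 .$$
For $|y|\le\frac12$, one has $\log(1+y)\ge\frac12y_+-2y_-$. Step 3 therefore yields
$$\Psi(\tau^i)-\Psi(\tau^{i+1})\ge\eta\Big(cF(\tau^i)-C\xi(\tau^i)^{2/3}-C\varepsilon\Big).$$
Sum over $i<k$, and use (13) and $\Psi(\tau^0)\le r\log(|I|/\Delta_0)$. This bounds $\frac1k\sum_{i<k}F(\tau^i)$ by the right side of (3). Finally, (1) and (12) give $F(\tau^k)\le F(\tau^i)+2r\varepsilon$ for every $i<k$. This proves Theorem 2. ∎

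*Proof of Corollary 1.* We work with ordered tuples. By (2), $\nabla^2F(\tau^\star)$ is diagonal with positive entries. Choose a closed ball $\mathcal B$ around $\tau^\star$, of radius less than $\omega/2$, on which the entries are distinct and $\nabla^2F\succeq2\mu\mathbf I$ for some $\mu>0$. Outside the interior of $\mathcal B$, we have $F\ge\vartheta$ for some $\vartheta>0$.

For small $\varepsilon$, (8) gives $\nabla^2\mathcal L\succeq\mu\mathbf I$ on $\mathcal B$. A global minimizer $\widehat\tau$ of $\mathcal L$ satisfies $F(\widehat\tau)\le2r\varepsilon<\vartheta$. It is therefore interior to $\mathcal B$ and unique, and
$$\mu\|\widehat\tau-\tau^\star\|\le\|\nabla\mathcal L(\tau^\star)\|\le C\varepsilon .$$

By Step 1, a rejection requires an entry within $\omega/2$ of an endpoint of $I$, and also $F\le C\varepsilon<\vartheta$. These conditions are incompatible, so no step is rejected. By (3), the iterates eventually stay in $\mathcal B$. There $\xi^2\ge2\mu(\mathcal L-\mathcal L(\widehat\tau))$, and (12) gives linear convergence. ∎

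## Appendix C: Proofs of Theorems 3 and 4

The next lemma builds a spurious minimizer from several strong sources and one weak source. It holds in the full-band model in any dimension.

**Lemma 3.** *Let $\sigma_1,\dots,\sigma_m,x,s$ be distinct points. Let $\mathcal D$ be a compact set of $(m+1)$-tuples on which $\mathbf P_\tau$ is continuous. Assume that:*

- *$(\sigma,s)$ is interior to $\mathcal D$, and no permutation of $(\sigma,x)$ lies in $\mathcal D$;*
- *$S_\tau(x)>S_{\sigma+s}(x)$ for every $\tau\in\partial\mathcal D$ whose entries include all the $\sigma_i$.*

*Place sources of equal power at the $\sigma_i$ and a sufficiently weak source at $x$. Then $F>0$ on $\mathcal D$, and $F(\sigma,s)<\min_{\partial\mathcal D}F$. In particular, $F$ has a local minimizer in the interior of $\mathcal D$ that is not global.*

*Proof.* Up to normalization, $F=F_0+wS_\tau(x)$, where $F_0=\sum_iS_\tau(\sigma_i)$. It vanishes only at permutations of $(\sigma,x)$, and $F(\sigma,s)=wS_{\sigma+s}(x)$.

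On the compact set $\{\tau\in\partial\mathcal D:S_\tau(x)\le S_{\sigma+s}(x)\}$, the function $F_0$ has no zero. For small $w$, it therefore exceeds $wS_{\sigma+s}(x)$ on that set. On the rest of $\partial\mathcal D$, the term $wS_\tau(x)$ already exceeds this value. ∎

*Proof of Theorem 3.* Fix $i<j$, and let $\sigma$ consist of the points $t_k$ with $k\ne i,j$. The $\{i,j\}$ block of $\mathbf K^{-1}$ is the inverse of the Gram matrix of $\mathbf P_\sigma^\perp\varphi(t_i)$ and $\mathbf P_\sigma^\perp\varphi(t_j)$. The product $p_\sigma(t_i)p_\sigma(t_j)$ has sign $(-1)^{j-i-1}$. By (2), $(-1)^{i+j}[\mathbf K^{-1}]_{ij}$ therefore has the sign of $\rho_\sigma(t_i,t_j)$. By continuity, (a) is equivalent to $\rho_\sigma\ge0$ everywhere, for all multisets $\sigma$.

*(a) implies (b).* Put $H_\sigma(s,t)=\langle u_\sigma(s),u_\sigma(t)\rangle\ge0$. By (2) and (4),
$$(s-a)(t-a)H_{\sigma+a}(s,t)=H_\sigma(s,t)-\frac{H_\sigma(s,a)H_\sigma(a,t)}{H_\sigma(a,a)} .$$
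Suppose that $H_\sigma(s,t)=0$. For $a>\max(s,t)$, the left side is nonnegative and the right side is nonpositive. Hence $H_\sigma(s,a)H_\sigma(a,t)=0$ for all such $a$. By analyticity, one factor vanishes identically. This contradicts $H_\sigma(s,s)>0$ or $H_\sigma(t,t)>0$.

*(b) implies (c) and (d).* Apply Theorems 1 and 2 with $\varepsilon=0$, $\mathbf M=\mathbf I$, and intervals large enough to contain all the points involved. A rejected step would force $F=0$, hence $\nabla F=0$, and a zero step is never rejected. Algorithm 1 therefore coincides with gradient descent.

*If (a) fails, so do (c) and (d).* A failure for a matrix of size $m$ gives distinct points with $|\sigma|=m-2$, $x<s$, and $\rho_\sigma(s,x)<0$. Since $\rho_\sigma(x,x)=1$, there is $t_0\in(x,s)$ with $\rho_\sigma(t_0,x)=0$.

By the Riemann–Lebesgue lemma, $\varphi(t)$ tends weakly to zero as $t\to\infty$, while its norm is constant. Thus $\rho_\sigma(t,x)\to0$. Choose $B$ larger than $|x|$, $|s|$ and all $|\sigma_i|$, such that $|\rho_\sigma(B,x)|<|\rho_\sigma(s,x)|$. Set
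$$\mathcal D=\Big\{\tau\in[-B,B]^{m-1}:\ \sum_j\tau_j\ge t_0+\sum_i\sigma_i\Big\}.$$
A permutation of $(\sigma,t)$ lies in $\mathcal D$ exactly when $t\in[t_0,B]$. It lies on $\partial\mathcal D$ exactly when $t\in\{t_0,B\}$. By (2),
$$S_{\sigma+t}(x)=S_\sigma(x)\big(1-\rho_\sigma(t,x)^2\big).$$
Lemma 3 therefore applies, and (c) fails.

Now start gradient descent at $(\sigma,s)$ with a small step. Then $F$ is at most $F(\sigma,s)$ along each segment between consecutive iterates. These segments cannot meet $\partial\mathcal D$, so $F(\tau^k)\ge\min_{\mathcal D}F>0$ for all $k$. Thus (d) fails. ∎

*Proof of Theorem 4.* Choose an interval $(\alpha,\beta)\supset I$ with $\beta-\alpha<T$. Define
$$a(t)=\sin\frac{\pi(\beta-t)}T,\qquad v(t)=\frac{\sin(\pi(t-\alpha)/T)}{a(t)} .$$
On $I$, the functions $a$ and $v$ are positive, and so is $v'=\frac\pi T\sin\big(\frac{\pi(\beta-\alpha)}T\big)a^{-2}$.

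The functions $\psi_k=a^{2n}v^k$, for $0\le k\le2n$, are linearly independent $T$-periodic trigonometric polynomials of degree at most $n$. The coordinates of $\varphi$ form another basis of this space. Let $\mathbf W$ be the change of basis, so that $\psi=\mathbf W\varphi$. These atoms are real.

Let $m\le N$, and let $\mathbf s,\mathbf t\in I^m$ each have distinct entries. The Cauchy–Binet formula and the definition of the Schur polynomials $\mathrm s_\lambda$ as ratios of alternants give
$$\frac{\det[\langle\psi(s_i),\psi(t_j)\rangle]}{\prod_{i<j}(s_j-s_i)(t_j-t_i)}=b(\mathbf s)\,b(\mathbf t)\sum_\lambda\mathrm s_\lambda(v(\mathbf s))\,\mathrm s_\lambda(v(\mathbf t)).$$
Here $b(\mathbf s)=\prod_ia(s_i)^{2n}\prod_{i<j}v[s_i,s_j]>0$, and $\lambda$ ranges over partitions with at most $m$ parts, each at most $N-m$. Schur polynomials have nonnegative coefficients, and the empty partition contributes $1$. The right side is therefore positive, including at repeated points.

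The left side equals the determinant of the matrix $\big[\langle\psi[s_1,\dots,s_i],\psi[t_1,\dots,t_j]\rangle\big]$, which is also continuous at repeated points. For $\mathbf s=(\sigma,s)$ and $\mathbf t=(\sigma,t)$, this determinant is a positive Gram determinant times $\langle u_\sigma(s),u_\sigma(t)\rangle$, computed for the atoms $\psi$. Thus $\rho_\sigma>0$ whenever $|\sigma|\le N-1$, and $N-1\ge r+1$.

Finally, the source covariance is positive semidefinite and has rank less than $N$. By Weyl's inequality, $\lambda_{\min}(\widehat{\mathbf R})$ is within $\varepsilon$ of the optimal $c$ in the definition of the mismatch. This gives the bound $2\|\mathbf W\|^2\varepsilon$. ∎

## Appendix D: Proofs of Theorems 5 and 6

*Proof of Theorem 5.* Translate so that $0$ is interior to $J$. For small $h>0$, place the sources at $\pm h$ and consider the snapshot
$$\mathbf y=-\tfrac12\varphi(-h)+\tfrac32\varphi(h).$$
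By (2), uniformly for $\tau\in I^2$,
$$\mathbf P_\tau^\perp\mathbf y=\big[(\tau_1-2h)(\tau_2-2h)-3h^2\big]u_\tau(0)+O\big(h\max|p_\tau(\pm h)|\big).$$
At $\tau=(3h,5h)$, the bracket vanishes and the residual is $O(h^3)$.

On the line $\tau=(2h-y,2h+y)$, the bracket equals $-(y^2+3h^2)$, while $|p_\tau(\pm h)|\le y^2+9h^2$. For small $h$, the residual on this line therefore has norm at least $ch^2$.

Fix $h$ so that the residual at $(3h,5h)$ is strictly smaller than its minimum on the line. The corresponding strict inequality for $\mathcal L$ persists if we add a second snapshot $\zeta\varphi(h)$ with $\zeta>0$ small. The matrix $\mathbf A^\star$ is then invertible.

The minimum of $\mathcal L$ over $\{\tau\in I^2:\tau_1+\tau_2\ge4h\}$ is attained off the line, at a local minimizer on $I^2$. Its value is positive, because $\mathcal L$ vanishes only at $(-h,h)$ and $(h,-h)$. ∎

*Proof of Theorem 6.* We place strong sources on the unbounded component of a cubic hypersurface, and trap one spike inside its bounded component. Write $t=(t_1,y)$ with $y\in\mathbb R^{d-1}$, and let
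$$Q(t)=t_1^3-t_1-\|y\|^2 .$$
Let $\mathcal P$ be the space of real polynomials of degree at most three. It has dimension $r$.

*Step 1: the strong sources.* Suppose that $q\in\mathcal P$ vanishes on $\Sigma=\{Q=0,\ t_1>1\}$. Divide $q$ by $Q$ in the variable $t_2$. The remainder is affine in $t_2$, and it has two distinct roots for an open set of values of the other variables. It is therefore zero, so $q$ is a constant multiple of $Q$.

Consequently, we can choose $\sigma_1,\dots,\sigma_{r-1}\in\Sigma$ whose evaluation functionals are independent on $\mathcal P$. Let $\ell(q)$ be the coefficient of $t_1^3$ in $q$. Since $\ell(Q)=1$, these evaluations together with $\ell$ form a basis of the dual of $\mathcal P$. Hence there are polynomials $c_i$ such that
$$q(t)=\sum_ic_i(t)\,q(\sigma_i)+Q(t)\,\ell(q)\qquad(q\in\mathcal P).$$
Apply this to the cubic Taylor polynomial of $t\mapsto\varphi(ht)$. Uniformly for $t$ in a compact set,
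$$\mathbf P_{h\sigma}^\perp\varphi(ht)=h^3\big(Q(t)\,\mathbf v_h+O(h)\big),\qquad\mathbf v_h=\tfrac16\mathbf P_{h\sigma}^\perp\partial_1^3\varphi(0). \tag{15}$$

*Step 2: the vectors $\mathbf v_h$ stay away from zero.* The partial derivatives of $\varphi$ at $0$ are linearly independent, because $\widehat g\neq0$ on a set of positive measure. There is therefore a linear map $q\mapsto\mathbf b_q$, with values in their real span, such that the function $\langle\mathbf b_q,\varphi(\cdot)\rangle$ has cubic Taylor polynomial $q$.

For $\widetilde q\in\mathcal P$ and $h\le1$, put $q(t)=h^3\widetilde q(t/h)$. The coefficients of $q$ are no larger than those of $\widetilde q$, and
$$h^{-3}\langle\mathbf b_q,\varphi(h\sigma_i)\rangle=\widetilde q(\sigma_i)+O(h\|\widetilde q\|),\qquad\ell(q)=\ell(\widetilde q).$$
The conditions $\langle\mathbf b_q,\varphi(h\sigma_i)\rangle=0$ and $\ell(q)=1$ are thus an $O(h)$ perturbation of an invertible linear system for $\widetilde q$. For small $h$, they have a solution with $\|\mathbf b_q\|\le C$. This solution satisfies $\langle\mathbf b_q,\mathbf v_h\rangle=1$, so $\|\mathbf v_h\|\ge1/C$.

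*Step 3: the trap.* Let
$$U=[-2,\tfrac12]\times\{\|y\|\le1\},\qquad s=(-\tfrac12,0),\qquad x=(2,0).$$
Then $Q<0$ on $\partial U$, while $Q(s)>0$ and $Q(x)>0$. The set $U$ contains neither $x$ nor any $\sigma_i$. By (15) and Step 2, for small $h$ the function
$$R(t)=\big\langle\mathbf P_{h\sigma}^\perp\varphi(ht),\ \mathbf P_{h\sigma}^\perp\varphi(hx)\big\rangle$$
is positive at $s$ and negative on $\partial U$. Thus $\mathcal O=\{t\in U:R(t)>0\}$ is open, contains $s$, and satisfies $R=0$ on $\partial\mathcal O$. For $t\in U$,
$$S_{h\sigma+ht}(hx)=S_{h\sigma}(hx)-\frac{R(t)^2}{S_{h\sigma}(ht)} .$$
This quantity is strictly larger on $\partial\mathcal O$ than at $s$.

Let $\mathcal D$ be the product of small disjoint closed balls around the points $h\sigma_i$ with the set $h\overline{\mathcal O}$, where the balls avoid $hU$. Every tuple in $\mathcal D$ has distinct entries, and Lemma 3 applies to $h\sigma$, $hx$ and $hs$. ∎
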